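\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cu}{\check{u}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Lsc}{\mathsf{Lsc}}
\newcommand{\Hol}{\mathsf{Hol}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\SCQ}{\mathrm{SCQ}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

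\title{Weakest Constraint Qualifications for Multiobjective Fractional Bilevel Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine exactly when the Karush--Kuhn--Tucker rule with directional convexificators is valid for multiobjective fractional bilevel problems. For arbitrary, lower semicontinuous and H\"older continuous objectives, with bounded or unbounded convexificators of any given rank, we give a constraint qualification that is necessary and sufficient for the rule in closure form. Exact multipliers follow when the convexificators of the objectives are bounded and the multiplier cone is closed. This corrects and strengthens a theorem of Lara, Pandey and Singh, and requires neither a star-shaped feasible set nor upper semicontinuous convexificators. For lower semicontinuous objectives, the condition involves a cone of self-tangent directions, found by a Baire category argument. We also obtain a qualification-free rule, with a sharp H\"older exponent, for linear lower level problems. Examples separate the different conditions.
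\end{abstract}

\section{Introduction}

Bilevel programs model decisions in which a leader has to anticipate the optimal reaction of a follower (see \cite{Dempe} for theory and applications). Their feasible sets are given implicitly and are usually thin and curved, so the choice of a constraint qualification is a central difficulty. Karush--Kuhn--Tucker (KKT) conditions were derived through the value function by Ye and Zhu \cite{YZ}, and through a scalarization function $\Psi$ by Gadhi and Dempe \cite{GD}. Versions with tangential subdifferentials appear in \cite{JKE,Luo}.

Let $N=n_1+n_2$, and let $\cF_k,\cG_k$ ($k=1,\dots,n$), $\cH_j$ ($j\in J:=\{1,\dots,p\}$), $\phi_s$ ($s\in S:=\{1,\dots,q\}$) and $f$ be real functions of $u=(x,y)\in\R^{n_1}\times\R^{n_2}$. We study the problem
\[
(\mathrm A):\quad
\begin{cases}
\R^n_+-\min\limits_{x,y}\ \left(\dfrac{\cF_1(x,y)}{\cG_1(x,y)},\dots,\dfrac{\cF_n(x,y)}{\cG_n(x,y)}\right)\\[2mm]
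\text{s.t. }\ \cH_j(x,y)\le0\ \ \forall j\in J,\qquad y\in\mathfrak B(x),
\end{cases}
\]
where $\mathfrak B(x)$ is the set of minimizers of
\[
(\mathrm A_x):\quad \min_y\ f(x,y)\quad\text{s.t. }\ y\in Y(x):=\{y:\phi_s(x,y)\le0\ \ \forall s\in S\}.
\]
The feasible set of (A) is denoted by $\M$. We assume $\cF_k\ge0$ and $\cG_k>0$ on $\M$.

Convexificators \cite{JL} yield KKT conditions for locally Lipschitz data under Abadie-type qualifications, as shown by Li and Zhang \cite{LZ}. For discontinuous data, Dempe and Pilecka \cite{DP} introduced directional convexificators, which were then applied in \cite{EGO,GZ,GO}. The work closest to ours is that of Lara, Pandey and Singh \cite{LPS}. Their main result, \cite[Theorem 3.4]{LPS}, is a KKT rule for (A). It assumes an Abadie-type qualification, a locally star-shaped feasible set, upper semicontinuous (usc) convexificators, bounded convexificators of the objectives and a closed multiplier cone. Star-shapedness excludes even a parabola. Moreover, the statement needs a correction, as Example \ref{ex:false} shows.

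For smooth objectives the weakest qualification is known. Gould and Tolle \cite{GT} identified it for one objective, and Haeser and Ramos \cite{HR} and Stein and Volk \cite{SV} did so for several. Those conditions do not suffice here, because a convexificator controls a function only along rays, while the feasible set may contain no segment.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{1.7cm}|p{3.9cm}|p{2.6cm}|p{2.2cm}|}
\hline
\textbf{References}&\textbf{Objectives}&\textbf{Qualification}&\textbf{Status}\\ \hline
\cite{GT,HR,SV}&Smooth&Guignard type&Necessary and sufficient\\ \hline
\cite{LZ}&Locally Lipschitz, with convexificators&Abadie type&Sufficient\\ \hline
\cite{LPS}&With bounded usc directional convexificators&Abadie type and star-shapedness&Sufficient after correction\\ \hline
This paper&Arbitrary, semicontinuous or H\"older, with possibly unbounded directional convexificators&$\CQ_r$ and $\SCQ_r$&Necessary and sufficient\\ \hline
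\end{tabular}
\caption{Constraint qualifications for KKT rules}
\end{table}

We find the weakest qualification for arbitrary, for lower semicontinuous (lsc) and for $\alpha$-H\"older objectives (Theorems \ref{thm:N} and \ref{thm:W}). The conditions are graded by the dimension $r$ of the space spanned by the convexificators of the objectives. For Lipschitz objectives they run from Guignard's condition ($r=1$) to Abadie's ($r=N$). One consequence is that, for lsc objectives, the qualification of \cite{LPS} needs no star-shapedness if the linearized cone has an interior point.

Section 2 collects notation and known tools. Section 3 contains the necessary optimality conditions, and Section 4 proves that their qualifications cannot be weakened. Section 5 treats two classes of bilevel problems with H\"older objectives.

\section{Preliminaries}

For $X\subseteq\R^N$, we write $\cl X$, $\co X$, $\pos X$ and $\spn X$ for its closure, convex hull, convex conic hull (containing $0$) and linear hull. Its support function is $\sigma_X(d):=\sup_{a\in X}\langle a,d\rangle$, and $X^\circ:=\{d:\sigma_X(d)\le0\}$. The notation $t_i\downarrow0$ means $0<t_i\to0$. For $\cu\in X$, the contingent cone and the cone of weak feasible directions are
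\begin{align*}
T(X,\cu)&:=\{e:\exists\, t_i\downarrow0,\ \exists\, e_i\to e\text{ with }\cu+t_ie_i\in X\},\\
W(X,\cu)&:=\{e:\exists\, t_i\downarrow0\text{ with }\cu+t_ie\in X\}.
\end{align*}
We use the standard identity (see \cite[Example 8.53]{RW})
\begin{equation}\label{eq:dist}
\liminf_{t\downarrow0}\ \dist(\cu+te,X)/t=\dist(e,T(X,\cu)).
\end{equation}
The set $X$ is locally star-shaped at $\cu$ if, for each $u\in X$, one has $\cu+t(u-\cu)\in X$ for all small $t>0$.

A point $\cu\in\M$ is a local weak Pareto solution of (A) if some neighborhood of $\cu$ contains no $u\in\M$ with $\cF_k(u)/\cG_k(u)<\cF_k(\cu)/\cG_k(\cu)$ for all $k$.

From now on we fix $\cu=(\check x,\check y)\in\M$ and a cone $D\subseteq\R^N$ containing $0$, not necessarily closed or convex. Its normal cone at the origin is $N_D(0)=D^\circ$. In \cite{LPS}, $D$ is the cone of common continuity directions of the data, where $e$ is a continuity direction of $h$ if $h(\cu+te)\to h(\cu)$ as $t\downarrow0$. Closed subcones of it are used in \cite{GZ}. We allow any choice.

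Let $h^-(\cu;e)$ and $h^+(\cu;e)$ be the lower and upper limits of $(h(\cu+te)-h(\cu))/t$ as $t\downarrow0$. A nonempty closed set $X$ is:
\begin{itemize}
\item[(i)] a directional upper convexificator (DUCF) of $h$ at $\cu$, written $\partial^u_Dh(\cu)$, if $h^-(\cu;e)\le\sigma_X(e)$ for all $e\in D$;
\item[(ii)] a directional upper semi-regular convexificator (DUSRCF), written $\partial^{us}_Dh(\cu)$, if $h^+(\cu;e)\le\sigma_X(e)$ for all $e\in D$.
\end{itemize}

We also fix a set $\Omega\supseteq\cu+D$. The letter $\sC$ stands for one of the following classes of functions $h:\R^N\to\R$:
\begin{itemize}
\item $\All$: all functions;
\item $\Lsc$: functions that are lsc on a neighborhood of $\cu$;
\item $\Hol_\alpha$, with $0<\alpha\le1$: functions for which there is $c>0$ such that $|h(u)-h(u')|\le c\|u-u'\|^\alpha$ for all $u,u'\in\Omega$ near $\cu$.
\end{itemize}
The choice $\Omega=\cu+D$ lets members of $\Hol_\alpha$ jump outside $\cu+D$. Each class contains the locally Lipschitz functions and is stable under sums, nonnegative multiples and finite maxima.

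We need two known results. Recall that a $G_\delta$ set is a countable intersection of open sets, and that Baire's theorem holds in every $G_\delta$ subset of $\R^N$.

\begin{lemma}[Solecki \cite{Sol}]\label{lem:sol}
Let $\mathcal I$ be a family of closed subsets of $\R^N$. If a Borel set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set which cannot be so covered.
\end{lemma}

\begin{lemma}[Mangasarian and Shiau \cite{MS}]\label{lem:lp}
Given $B$ and $c$, there is $\ell>0$ with the following property. If the program $\min\{\langle c,y\rangle:By\le b\}$ is solvable for $b=b'$ and for $b=b''$, then each solution for $b'$ is within distance $\ell\|b'-b''\|$ of a solution for $b''$.
\end{lemma}

\section{Necessary optimality conditions}

As in \cite{GD,LPS}, we suppose that there is a compact set $\Theta$ containing the unit neighborhood of $Y(x)$ for all $x$ near $\check x$, and we put $\phi=(\phi_1,\dots,\phi_q)$ and
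\[
\Psi(x,y):=\sup_{z\in\Theta}\ \min\{f(x,y)-f(x,z),\ -\Delta(\phi(x,z))\}.
\]
Here $\Delta(v):=\dist(v,-\R^q_+)-\dist(v,\R^q\setminus(-\R^q_+))$. Note that $\Delta(v)\ge\max_sv_s$, with equality if $v\le0$. At $\cu$ the minimum above is therefore nonpositive for every $z$ and vanishes for $z=\check y$. Thus $\Psi(\cu)=0$.

Let $J_0$ and $S_0$ be the sets of indices of the constraints $\cH_j$ and $\phi_s$ active at $\cu$. We fix DUCFs of all constraint functions and of $\Psi$, and set
\[
\Xi:=\bigcup_{j\in J_0}\partial^u_D\cH_j(\cu)\ \cup\bigcup_{s\in S_0}\partial^u_D\phi_s(\cu)\ \cup\ \partial^u_D\Psi(\cu)\ \cup\ N_D(0).
\]
The $\partial_D$-nonsmooth Abadie qualification of \cite{LPS} is
\begin{equation}\label{eq:acq}
\Xi^\circ\subseteq T(\M,\cu)\cap D.
\end{equation}
In \cite{LPS} it is written with the feasible set $E:=\{u:\cH_j(u)\le0,\ \phi_s(u)\le0,\ \Psi(u)\le0\ \ \forall j,s\}$ of a single-level reformulation in place of $\M$. We work with (A) directly. The proofs in Sections 3 and 4 use $\M$ only as a set, so they apply equally to the problem posed on $E$.

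By an \emph{objective} we mean the functions $\cF_k,\cG_k$ together with DUSRCFs of $\cF_k$ and $-\cG_k$ at $\cu$. We put
\begin{gather*}
\Phi_k:=\cF_k(\cu)/\cG_k(\cu),\qquad \varphi_k:=\cF_k-\Phi_k\cG_k,\\
\Lambda_k:=\partial^{us}_D\cF_k(\cu)+\Phi_k\,\partial^{us}_D(-\cG_k)(\cu),\qquad\Lambda:=\Lambda_1\cup\dots\cup\Lambda_n.
\end{gather*}
The objective is \emph{of class} $\sC$ if all $\varphi_k$ belong to $\sC$, which is so when all $\cF_k$ and $-\cG_k$ do. It is \emph{bounded} if its DUSRCFs are bounded. Its \emph{rank} is $\dim\spn\Lambda$. The rank never exceeds $N$, and it is at most $n$ if the DUSRCFs are singletons.

The \emph{KKT rule} asks for $(\xi,\tau,\rho,\eta)\in\R_+^{n+p+q+1}$ with $\sum_k\xi_k=1$ such that
\begin{equation}\label{eq:kkt}
\begin{aligned}
&0\in\sum_{k=1}^n\xi_k\co\Lambda_k+\sum_{j\in J}\tau_j\co\partial^u_D\cH_j(\cu)+\sum_{s\in S}\rho_s\co\partial^u_D\phi_s(\cu)\\
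&\qquad+\eta\co\partial^u_D\Psi(\cu)+N_D(0),\\
&\tau_j\cH_j(\cu)=0\ \ \forall j\in J,\qquad\rho_s\phi_s(\cu)=0\ \ \forall s\in S.
\end{aligned}
\end{equation}
Grouping terms shows that this is equivalent to $0\in\co\Lambda+\pos\Xi$. Its \emph{closure form} is
\begin{equation}\label{eq:ckkt}
0\in\cl(\co\Lambda+\pos\Xi).
\end{equation}
For a bounded objective, $\co\Lambda$ is compact. In that case \eqref{eq:kkt} and \eqref{eq:ckkt} are equivalent whenever $\pos\Xi$ is closed.

We first explain why \eqref{eq:acq} has to be replaced.

\begin{example}\label{ex:false}
Let $n=n_1=n_2=1$, $\cH_1\equiv-1$, $f\equiv0$, $\phi_1=x^2-y$, $\phi_2=y-1$, $\cG_1\equiv1$ and
\[
\cF_1(x,y)=\begin{cases}1+x&\text{if }y\le0,\\2+x&\text{if }y>0.\end{cases}
\]
Then $\M=E=\{x^2\le y\le1\}$ is convex, $\Psi=0$ near the origin, $\cF_1$ is lsc, and $\cu=0$ solves (A). The common continuity directions form the cone $D=\R\times\R_-$. Take the convexificator $\{(1,0)\}$ for $\cF_1$ at every point, and gradients for the other functions. These are bounded and usc at $0$. The cone $\pos\Xi=\{0\}\times\R$ is closed, and $\Xi^\circ=\R\times\{0\}=T(E,0)\cap D$.

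Thus all hypotheses of \cite[Theorem 3.4]{LPS} hold, but the first coordinate of \eqref{eq:kkt} reads $0=1$. The proof in \cite{LPS} uses the equality $T(E,\cu)\cap D=\cl(W(E,\cu)\cap D)$, whose right side is $\{0\}$ here.

The convex hulls in \eqref{eq:kkt}, which are omitted in \cite{LPS}, are also needed. To see this, keep the constraints and take $D=\R^2$ and $\cF_1=1+|x|$ with DUSRCF $\{(\pm1,0)\}$.
\end{example}

The next definitions describe how closely feasible points must follow a set of directions.

\begin{definition}\label{def:st}
A nonempty $G_\delta$ set $Q\subseteq\R^N$ is \emph{self-tangent} if for each $e\in Q$ there are $t_i\downarrow0$ and $e_i\to e$ such that $e_i\in\cl Q$ and $\cu+t_ie_i\in\M$.
\end{definition}

A singleton $\{e\}$ is self-tangent exactly when $e\in W(\M,\cu)$. A closed cone $Q$ is self-tangent exactly when $Q=T(\M\cap(\cu+Q),\cu)$. If $Q$ is self-tangent and meets an open set $O$, then $Q\cap O$ is self-tangent, because $O\cap\cl Q\subseteq\cl(Q\cap O)$.

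\begin{definition}
A set $U\subseteq\R^N$ is called:
\begin{itemize}
\item[(i)] $\All$-\emph{accessible} if $U\cap D$ meets $W(\M,\cu)$;
\item[(ii)] $\Lsc$-\emph{accessible} if $U\cap D$ contains a self-tangent set;
\item[(iii)] $\Hol_\alpha$-\emph{accessible} if $\inf_{e\in U\cap D}\gamma_\alpha(e)=0$, where $\inf\emptyset=+\infty$ and
\[
\gamma_\alpha(e):=\liminf_{t\downarrow0}\ \dist(\cu+te,\M\cap\Omega)^\alpha/t.
\]
\end{itemize}
\end{definition}

Supersets of accessible sets are accessible, and (i) implies both (ii) and (iii). In particular, every set containing $0$ is accessible.

\begin{definition}
Let $1\le r\le N$. We say that $\CQ_r(\sC)$ holds at $\cu$ if
\[
U(P,d,\varepsilon):=\{e\in\R^N:\|P(e-d)\|\le\varepsilon\}
\]
is $\sC$-accessible for every linear map $P:\R^N\to\R^r$, every $d\in\Xi^\circ$ and every $\varepsilon>0$. The strong condition $\SCQ_r(\sC)$ holds if this is also true for $\varepsilon=0$.
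\end{definition}

Once $D$ and $\Omega$ are fixed, these conditions involve only the constraints. Proposition \ref{prop:cones} rewrites the main cases as inclusions between cones. The following lemma links accessibility to optimality.

\begin{lemma}\label{lem:desc}
If $h\in\sC$ has a local minimum on $\M$ at $\cu$, then the set $V:=\{e\in D:h^+(\cu;e)\le-1\}$ is not $\sC$-accessible.
\end{lemma}

\begin{proof}
We may assume $h(\cu)=0$. For $\sC=\All$, it suffices to note that $h^+(\cu;e)\ge0$ for every $e\in W(\M,\cu)$.

Let $\sC=\Hol_\alpha$, with constant $c$, and let $e\in D$. We argue as in Clarke's exact penalization \cite{Cl}. We have $\cu+te\in\Omega$, and $\dist(\cu+te,\M\cap\Omega)$ can be computed using only points within $2t\|e\|$ of $\cu$. For small $t$, $h$ is nonnegative at those points of $\M\cap\Omega$. Hence
\[
h(\cu+te)\ge-c\dist(\cu+te,\M\cap\Omega)^\alpha .
\]
It follows that $h^+(\cu;e)\ge-c\gamma_\alpha(e)$, so $\gamma_\alpha\ge1/c$ on $V$.

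Let $\sC=\Lsc$. We use the classical Baire--Osgood argument. Suppose that $V$ contains a self-tangent set $Q$. Intersecting with an open ball, we may assume that $Q$ is bounded. By lower semicontinuity, the sets
\[
C_m:=\{e\in\cl Q:\ h(\cu+te)\le-t/2\ \ \forall t\in(0,1/m]\}
\]
are closed for all large $m$. They increase with $m$ and cover $Q$. By Baire's theorem in $Q$, there are such an $m$ and an open set $O$ with $\emptyset\ne Q\cap O\subseteq C_m$. Then $O\cap\cl Q\subseteq C_m$. Choose $e\in Q\cap O$ and $t_i,e_i$ as in Definition \ref{def:st}. For large $i$ we have $e_i\in C_m$ and $t_i\le1/m$. Thus $h$ is negative at the feasible points $\cu+t_ie_i\to\cu$, a contradiction.
\end{proof}

We can now state our first main result.

\begin{theorem}\label{thm:N}
Let $\cu$ be a local weak Pareto solution of {\rm(A)} for an objective of class $\sC$ and rank at most $r$.
\begin{itemize}
\item[(a)] If the objective is bounded and $\CQ_r(\sC)$ holds, then \eqref{eq:ckkt} holds. If, in addition, $\pos\Xi$ is closed, then the KKT rule \eqref{eq:kkt} holds.
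\item[(b)] If $\SCQ_r(\sC)$ holds, then \eqref{eq:ckkt} holds without any boundedness assumption.
\end{itemize}
\end{theorem}

\begin{proof}
Put $h:=\max_k\varphi_k\in\sC$. Every $\varphi_k$ vanishes at $\cu$. For $u\in\M$, the inequality $\varphi_k(u)<0$ is equivalent to $\cF_k(u)/\cG_k(u)<\Phi_k$. Hence $h$ has a local minimum on $\M$ at $\cu$. Since $\Phi_k\ge0$ and upper limits are subadditive,
\begin{equation}\label{eq:h}
h^+(\cu;e)=\max_k\varphi_k^+(\cu;e)\le\max_k\sigma_{\Lambda_k}(e)=\sigma_\Lambda(e)\qquad\forall e\in D.
\end{equation}

Suppose that \eqref{eq:ckkt} fails. By strict separation there is $d$ with $\langle\zeta,d\rangle\le-2$ for all $\zeta\in\co\Lambda+\pos\Xi$. As $\pos\Xi$ is a cone containing $0$, we get $d\in\Xi^\circ$ and $\sigma_\Lambda(d)\le-2$. Choose a linear map $P:\R^N\to\R^r$ such that $\|Pv\|$ is the norm of the orthogonal projection of $v$ onto $\spn\Lambda$. Then
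\[
\langle a,e\rangle\le-2+\|a\|\,\|P(e-d)\|\qquad\forall a\in\Lambda,\ \forall e\in\R^N.
\]
In case (a), take $\varepsilon>0$ with $\varepsilon\|a\|\le1$ for all $a\in\Lambda$. In case (b), take $\varepsilon=0$. In both cases $\sigma_\Lambda\le-1$ on $U:=U(P,d,\varepsilon)$. By \eqref{eq:h}, $U\cap D$ is contained in the set $V$ of Lemma \ref{lem:desc}. So $U$ is not $\sC$-accessible, contrary to the qualification. This proves \eqref{eq:ckkt}. The last claim of (a) follows from the equivalence noted after \eqref{eq:ckkt}.
\end{proof}

To make the qualifications easier to use, we introduce the closed cones
\begin{gather*}
Z_{\All}:=\cl(W(\M,\cu)\cap D),\qquad Z_{\Hol_1}:=T(\M\cap(\cu+D),\cu),\\
Z_{\Lsc}:=\cl\bigcup\{Q\subseteq D:\ Q\text{ is self-tangent}\}.
\end{gather*}

\begin{proposition}\label{prop:cones}
Let $\sC$ be $\All$, $\Lsc$, or $\Hol_1$ with $\Omega=\cu+D$. Then $\CQ_r(\sC)$ holds if and only if
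\[
P(\Xi^\circ)\subseteq\cl P(Z_{\sC})\quad\text{for every linear }P:\R^N\to\R^r.
\]
In particular, $\CQ_N(\sC)$ is equivalent to $\Xi^\circ\subseteq Z_{\sC}$.
\end{proposition}

\begin{proof}
Let $\varepsilon>0$, $U=U(P,d,\varepsilon)$ and $Z=Z_{\sC}$. In the case $\Hol_1$, we have $Z\subseteq\cl D$, and $\gamma_1=\dist(\cdot,Z)$ by \eqref{eq:dist}.

If $U$ is accessible, then $\dist(Pd,P(Z))\le\varepsilon$. For $\All$ and $\Lsc$, this is because $U$ meets $Z$. For $\Hol_1$, use $\dist(Pd,P(Z))\le\varepsilon+\|P\|\gamma_1(e)$ for $e\in U\cap D$.

Conversely, let $\dist(Pd,P(Z))<\varepsilon$. Then the open set $O:=\{e:\|P(e-d)\|<\varepsilon\}\subseteq U$ meets $Z$. For $\All$, it meets $W(\M,\cu)\cap D$. For $\Lsc$, it meets a self-tangent set $Q\subseteq D$, and $Q\cap O$ is self-tangent. For $\Hol_1$, it contains points of $D$ arbitrarily close to $Z$. In each case $U$ is accessible.

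Since $\varepsilon$ is arbitrary, the equivalence follows. For the last assertion, take the identity for $P$.
\end{proof}

\begin{corollary}\label{cor:N}
Let $\cu$ be a local weak Pareto solution of {\rm(A)} for a bounded objective, and let $\pos\Xi$ be closed. Then \eqref{eq:kkt} holds in each of the following cases:
\begin{itemize}
\item[(i)] $\Xi^\circ\subseteq T(\M\cap(\cu+D),\cu)$, and $\M$ is locally star-shaped at $\cu$;
\item[(ii)] $\Xi^\circ\subseteq T(\M\cap(\cu+D),\cu)$, and the $\varphi_k$ are Lipschitz on $\cu+D$ near $\cu$;
\item[(iii)] $\Xi^\circ\subseteq D\cap T(\M\cap(\cu+\spn\Xi^\circ),\cu)$, and the $\varphi_k$ are lsc near $\cu$;
\item[(iv)] \eqref{eq:acq} holds, $\Xi^\circ$ has an interior point, and the $\varphi_k$ are lsc near $\cu$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:N} and Proposition \ref{prop:cones}, it suffices to check that $\Xi^\circ\subseteq Z_{\sC}$ for the relevant class. In (i), every $u\in\M\cap(\cu+D)$ satisfies $u-\cu\in W(\M,\cu)\cap D$, so $Z_{\Hol_1}\subseteq Z_{\All}$. Case (ii) is immediate.

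In (iii), let $Q$ be the relative interior of $\Xi^\circ$, a nonempty $G_\delta$ subset of $D$. For $e\in Q$, the hypothesis gives $t_i\downarrow0$ and $e_i\to e$ with $e_i\in\spn\Xi^\circ$ and $\cu+t_ie_i\in\M$. Then $e_i\in Q$ for large $i$. Thus $Q$ is self-tangent and $\Xi^\circ=\cl Q\subseteq Z_{\Lsc}$. Case (iv) is a special case of (iii).
\end{proof}

\begin{remark}
Case (i) is a corrected form of \cite[Theorem 3.4]{LPS}: one intersects with $\cu+D$ before taking the contingent cone, and upper semicontinuity is not needed. The inclusion on which the proof in \cite{LPS} relies is $\Xi^\circ\subseteq Z_{\All}$. This is $\CQ_N(\All)$, the most restrictive of all the conditions $\CQ_r(\sC)$.

For $D=\R^N$, Proposition \ref{prop:cones} shows that $\CQ_1(\Hol_1)$ is Guignard's condition $T(\M,\cu)^\circ\subseteq\Xi^{\circ\circ}$ and that $\CQ_N(\Hol_1)$ is Abadie's. The intermediate conditions $\CQ_r(\Hol_1)$ are primal counterparts of those of \cite{HR,SV} for $r$ smooth objectives. We claim no novelty for smooth objectives, nor for the sufficiency of Abadie's condition for locally Lipschitz ones (see \cite{LZ}).
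\end{remark}

In the next two examples, $\cu=0$, $D=\R^N$, and the DUCFs of $\cH_j$ and $\phi_s$ are their gradients. The first example has no nonzero weak feasible direction.

\begin{example}\label{ex:liss}
Let $n_1=1$, $n_2=2$, $\cH_1=-x$, and let the lower level constraints be $\pm y_i-x\le0$, $i=1,2$. Put $f(x,y)=\|y-\chi(x)\|^2$, where
\[
\chi(x)=x\big(\cos(\ln x),\ \cos(\sqrt2\ln x)\big)\ \text{ for }x>0,\qquad\chi(x)=0\ \text{ for }x\le0.
\]
Then $\M=\{(x,\chi(x)):x\ge0\}$. Since $\Psi\le f=O(\|u\|^2)$, we may take $\partial^u_D\Psi(0)=\{0\}$. The cone $\pos\Xi$ is finitely generated, hence closed, and $\Xi^\circ=\{|y_1|\le x,\ |y_2|\le x\}$.

By Kronecker's theorem, every point of $[-1,1]^2$ is a cluster point of $(\cos\theta,\cos\sqrt2\theta)$ as $\theta\to-\infty$. Hence $T(\M,0)=\Xi^\circ$. By Corollary \ref{cor:N}(iv), the KKT rule is valid for every bounded objective of class $\Lsc$.

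On the other hand, $(\cos\theta,\cos\sqrt2\theta)$ takes each value at most four times. Indeed, a value leaves at most four possibilities for $(\theta,\sqrt2\theta)$ modulo $2\pi$, and each occurs at most once because $\sqrt2$ is irrational. Thus $W(\M,0)=\{0\}$. So $\M$ is not locally star-shaped at $0$, and both $\CQ_1(\All)$ and $\SCQ_N(\Lsc)$ fail.
\end{example}

The second example shows that the dependence on the rank is strict.

\begin{example}
Let $r\ge1$, $n_1=r+1$, $n_2=1$, $\cH_1\equiv-1$ and $f=\prod_{i=1}^{r+1}(x_i-y)$. Let the lower level constraints be $y-x_i\le0$ for all $i$, and $-1-y\le0$. As $f(x,\cdot)\ge0$ on $Y(x)$, we have $\Psi\le\max\{f,0\}=O(\|u\|^2)$, and we take $\partial^u_D\Psi(0)=\{0\}$. Then $\Xi^\circ=\{y\le\min_ix_i\}$. Near the origin, $\M$ coincides with the boundary of this cone, so that boundary equals $W(\M,0)=T(\M,0)$.

The kernel of a linear map $P:\R^{r+2}\to\R^r$ contains a vector $v$ that is not a multiple of $(1,\dots,1)$. For $d\in\Xi^\circ$, the line $d+\R v$ leaves $\Xi^\circ$ and therefore meets its boundary. Hence $\SCQ_r(\All)$ holds. However, the map $(x,y)\mapsto(x_i-y)_i$ sends $\Xi^\circ$ onto $\R^{r+1}_+$ and $T(\M,0)$ onto the boundary of $\R^{r+1}_+$. So $\CQ_{r+1}(\Hol_1)$ and \eqref{eq:acq} fail.
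\end{example}

\section{Necessity of the constraint qualifications}

To prove the converse of Theorem \ref{thm:N}, we first reverse Lemma \ref{lem:desc}. In this section, \emph{$D$ is assumed to be a Borel set when $\sC=\Lsc$}. This covers all closed cones. It also covers the continuity directions of any lsc function $h$, since these form the set
\[
\bigcap_{i\ge1}\bigcup_{m\ge1}\{e:\ h(\cu+te)\le h(\cu)+1/i\ \ \forall t\in(0,1/m]\}.
\]

\begin{lemma}\label{lem:conv}
Let $U$ be a closed set that is not $\sC$-accessible. Then there is $h\in\sC$, continuous at $\cu$, such that
\[
h\le0\text{ on }\R^N,\qquad h=0\text{ on }\M,\qquad h^+(\cu;e)\le-1\ \ \forall e\in U\cap D.
\]
If $\sC=\Lsc$ and $\M$ is locally closed at $\cu$, then $h$ can be chosen continuous.
\end{lemma}

\begin{proof}
We may assume $\cu=0$. Recall that $0\notin U$.

For $\All$, put $h=0$ on $\M$ and $h(u)=-\|u\|^{1/2}$ elsewhere. If $e\in U\cap D$, then $te\notin\M$ for all small $t>0$, so $h^+(0;e)=-\infty$.

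For $\Hol_\alpha$, choose $\mu>0$ with $\gamma_\alpha\ge\mu$ on $U\cap D$. Put $h=-\mu^{-1}\dist(\cdot,\M\cap\Omega)^\alpha$ on $\Omega$ and $h=0$ elsewhere. Then $h\in\Hol_\alpha$ and $h^+(0;e)=-\gamma_\alpha(e)/\mu$ for $e\in D$.

For $\Lsc$, call a compact set $R$ \emph{blocked} if there is $\delta>0$ such that $te\notin\M$ for all $e\in R$ and $t\in(0,\delta]$. Call a set \emph{small} if it is covered by countably many blocked sets. We claim that $U\cap D$ is small.

Suppose not. By Lemma \ref{lem:sol}, $U\cap D$ contains a $G_\delta$ set $G$ that is not small. (If $D$ is closed, simply take $G=U\cap D$.) As in the Cantor--Bendixson theorem, let $O$ be the union of the open balls $B$, with rational center and radius, for which $G\cap B$ is small. Then $G\cap O$ is small, so $Q:=G\setminus O$ is a nonempty $G_\delta$ set.

Given $e\in Q$ and $i\ge1$, take a rational ball $B\ni e$ of diameter less than $1/i$. Since $e\notin O$, the set $G\cap B$ is not small. But
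\[
G\cap B\subseteq(G\cap O)\cup\cl(Q\cap B),
\]
so $\cl(Q\cap B)$ is not blocked. Hence there are $e_i\in\cl(Q\cap B)$ and $t_i\in(0,1/i]$ with $t_ie_i\in\M$. Thus $Q\subseteq U\cap D$ is self-tangent, which contradicts the hypothesis and proves the claim.

Now cover $U\cap D$ by blocked sets $R_1,R_2,\dots$, with constants $\delta_i$. Fix $\delta_0>0$ and decrease each $\delta_i$ until $[0,\delta_i]R_i$ lies in the open ball of radius $\delta_0/i$ about $0$. Then
\[
\Gamma:=\{0\}\cup\bigcup_{i\ge1}[0,\delta_i]R_i
\]
is compact and $\Gamma\cap\M=\{0\}$. Put $h(u)=-\|u\|^{1/2}$ on $\Gamma$ and $h=0$ elsewhere. This function is lsc and vanishes on $\M$. For $e\in U\cap D$ we have $te\in\Gamma$ for all small $t$, so $h^+(0;e)=-\infty$.

If $\M$ is locally closed at $0$, take $\delta_0$ so small that $\M$ and $\cl\M$ agree on the ball of radius $\delta_0$. Then $\Gamma\cap\cl\M=\{0\}$, and we may instead use the continuous function given by $h(0)=0$ and
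\[
h(u)=-\|u\|^{1/2}\,\frac{\dist(u,\M)}{\dist(u,\M)+\dist(u,\Gamma)}\qquad(u\ne0).\qedhere
\]
\end{proof}

Our second main result is a converse in the spirit of Gould and Tolle \cite{GT}. We keep $n\ge1$, the constraints, their DUCFs, $D$ and $\Omega$ fixed. An objective is \emph{admissible} if it is of class $\sC$, has rank at most $r$, and makes $\cu$ a local weak Pareto solution of (A).

\begin{theorem}\label{thm:W}
The following assertions hold.
\begin{itemize}
\item[(a)] Condition \eqref{eq:ckkt} holds for every bounded admissible objective if and only if $\CQ_r(\sC)$ holds. When $\pos\Xi$ is closed, the same is true of \eqref{eq:kkt}.
\item[(b)] Condition \eqref{eq:ckkt} holds for every admissible objective if and only if $\SCQ_r(\sC)$ holds.
\item[(c)] Suppose that $T(\M,\cu)\subseteq\Xi^\circ$. Then \eqref{eq:kkt} holds for every bounded admissible objective if and only if $\CQ_r(\sC)$ holds and $\pos\Xi$ is closed.
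\end{itemize}
If $n\ge r$, then {\rm(a)} remains true when only singleton DUSRCFs are allowed. If $\sC=\Lsc$ and $\M$ is locally closed at $\cu$, then all assertions remain true when only continuous $\cF_k,\cG_k$ are allowed.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:N}. In the constructions below, $\cG_k\equiv1$ and $\partial^{us}_D(-\cG_k)(\cu)=\{0\}$.

For (a) and (b), suppose that $U=U(P,d,\varepsilon)$ is not accessible, where $d\in\Xi^\circ$, $\varepsilon>0$ in (a) and $\varepsilon=0$ in (b). Let $h$ be given by Lemma \ref{lem:conv}. Since $0\notin U$, the vector $w:=Pd$ is nonzero. For $e\in\R^N$, write
\[
Pe=\theta(e)w+v(e),\qquad\theta(e)\in\R,\quad v(e)\in w^\perp .
\]
The space $w^\perp$ has dimension $r-1$. If $\varepsilon>0$, let $\Sigma\subseteq w^\perp$ consist of $r$ points whose convex hull contains the ball of $w^\perp$ with center $0$ and radius $1/\varepsilon$. If $\varepsilon=0$, let $\Sigma=w^\perp$. The set
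\[
\Lambda_0:=P^\top\big(\Sigma-w/\|w\|^2\big)
\]
is finite or affine, hence closed, and it spans a space of dimension at most $r$. Its support function is
\[
\sigma(e)=-\theta(e)+\sigma_\Sigma(v(e))\ge-\theta(e),
\]
and $\sigma(d)=-1$. We claim that
\begin{equation}\label{eq:maj}
h^+(\cu;e)\le\sigma(e)\qquad\forall e\in D.
\end{equation}
If $\sigma(e)\ge0$, this follows from $h\le0=h(\cu)$. If $\sigma(e)<0$, then $0\le\sigma_\Sigma(v(e))<\theta(e)$, and the choice of $\Sigma$ gives $\|v(e)\|\le\varepsilon\theta(e)$. So $e/\theta(e)\in U\cap D$. By positive homogeneity, $h^+(\cu;e)\le-\theta(e)\le\sigma(e)$, which proves \eqref{eq:maj}.

Take $\cF_k=1+h$ for every $k$. By \eqref{eq:maj}, $\Lambda_0$ is a DUSRCF of $\cF_k$. As $\cF_k=1$ on $\M$, the objective is admissible, and it is bounded if $\varepsilon>0$. But $\langle\zeta,d\rangle\le-1$ for all $\zeta\in\co\Lambda_0+\pos\Xi$, so \eqref{eq:ckkt} fails. This proves (a) and (b).

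If $\varepsilon>0$ and $n\ge r$, list $\Lambda_0$ as $a_1,\dots,a_n$, with repetitions if necessary, and put
\[
g(u):=\max\{0,\ h(u)-\sigma(u-\cu)\},\qquad\cF_k(u):=\max\{0,\ 1+\langle a_k,u-\cu\rangle+g(u)\}.
\]
These functions belong to $\sC$ because $\sigma$ is Lipschitz. By \eqref{eq:maj}, $g(\cu+te)=o(t)$ for each $e\in D$. So $\cF_k$ has directional derivative $\langle a_k,e\rangle$ on $D$, and $\{a_k\}$ is a DUSRCF. On $\M$ we have $\max_k\cF_k\ge1+h=1$, while $\cF_k(\cu)=1$ for all $k$. Thus this objective is admissible, and \eqref{eq:ckkt} fails as before.

For (c), it remains to show that closedness is necessary. Let $a\in\cl\pos\Xi$. Then $\langle a,\cdot\rangle\le0$ on $\Xi^\circ\supseteq T(\M,\cu)$. The functions $\cF_k:=1-\|a\|\dist(\cdot,\M)$ are Lipschitz and equal $1$ on $\M$. By \eqref{eq:dist},
\[
\cF_k^+(\cu;e)=-\|a\|\dist(e,T(\M,\cu))\le\langle-a,e\rangle .
\]
With the DUSRCFs $\{-a\}$, they form a bounded admissible objective. Rule \eqref{eq:kkt} then gives $a\in\pos\Xi$.

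Finally, all the functions $\cF_k$ above are continuous when $h$ is. So the last assertion follows from Lemma \ref{lem:conv}.
\end{proof}

\begin{remark}
The objectives built in the proof are continuous at $\cu$, so they do not change the cone of common continuity directions. For $D=\R^N$ and $n=r$, the proof also identifies $\CQ_r(\sC)$ as the weakest qualification for $r$ G\^ateaux differentiable objectives of class $\sC$. For locally closed $\M$, continuous objectives require exactly the same qualification as lsc ones.
\end{remark}

\section{H\"older continuous objectives}

We now verify the qualifications for two classes of bilevel problems. In the first, $D=\Omega=\R^N$ and we assume:
\begin{itemize}
\item[$(L_1)$] $f(x,y)=\langle c,y\rangle$, $\phi(x,y)=By-b(x)$, and $Y(x)\ne\emptyset$ for $x$ near $\check x$;
\item[$(L_2)$] $b(x)=b(\check x)+\nabla b(\check x)(x-\check x)+O(\|x-\check x\|^{1+\beta})$ for some $\beta>0$;
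\item[$(L_3)$] each $\cH_j$ is an affine function of $x$ alone.
\end{itemize}
By linear programming duality, there is $\lambda\in\R^q_+$ with $c+B^\top\lambda=0$ and $\langle\lambda,\phi(\cu)\rangle=0$. We call it a lower level multiplier.

\begin{theorem}\label{thm:lin}
Assume $(L_1)$--$(L_3)$. Let $\cu$ be a local weak Pareto solution of {\rm(A)} for a bounded objective of class $\Hol_\alpha$, where $\alpha>1/(1+\beta)$. Then, for every lower level multiplier $\lambda$, there are nonnegative $\xi_k,\tau_j,\rho_s,\eta$ with $\sum_k\xi_k=1$ and
\begin{equation}\label{eq:lin}
0\in\sum_{k=1}^n\xi_k\co\Lambda_k+\sum_{j\in J_0}\tau_j\nabla\cH_j(\cu)+\sum_{s\in S_0}(\rho_s-\eta\lambda_s)\nabla\phi_s(\cu).
\end{equation}
\end{theorem}

\begin{proof}
Let $\kappa:=(1+\sum_s\lambda_s)^{-1}$. We have $-\Delta(v)\le-v_s$ for every $s$, and a minimum is at most any weighted average. Therefore
\[
\Psi(x,y)\le\kappa\sup_{z\in\Theta}\big(\langle c,y-z\rangle-\langle\lambda,Bz-b(x)\rangle\big)=-\kappa\langle\lambda,\phi(x,y)\rangle .
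\]
Both sides vanish at $\cu$. Hence $\{-\kappa\sum_s\lambda_s\nabla\phi_s(\cu)\}$ is a DUCF of $\Psi$. Taking gradients for the other constraints, we obtain a finitely generated, hence closed, cone $\pos\Xi$.

Let $d=(d_x,d_y)\in\Xi^\circ$. By $(L_3)$, $\check x+td_x$ satisfies the upper level constraints for small $t>0$. Also, $\langle\nabla\phi_s(\cu),d\rangle\le0$ for $s\in S_0$, and $\sum_{s\in S_0}\lambda_s\langle\nabla\phi_s(\cu),d\rangle\ge0$. Hence $\lambda_s\langle\nabla\phi_s(\cu),d\rangle=0$ for all $s$. For small $t$, it follows that $\check y+td_y$ solves, with multiplier $\lambda$, the linear program with right side $b(\check x)+t\nabla b(\check x)d_x$.

The program with right side $b(\check x+td_x)$ is feasible by $(L_1)$, and $\lambda$ is feasible for its dual, so it is solvable. Lemma \ref{lem:lp} and $(L_2)$ give $\dist(\cu+td,\M)=O(t^{1+\beta})$. Thus $\gamma_\alpha(d)=0$, and $\SCQ_N(\Hol_\alpha)$ holds. Theorem \ref{thm:N}(a) yields \eqref{eq:lin}, after absorbing $\kappa$ into $\eta$.
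\end{proof}

\begin{remark}
For Lipschitz objectives, rules of this kind are classically obtained from partial calmness \cite{YZ}. For twice differentiable $b$, Theorem \ref{thm:lin} extends the rule to every H\"older exponent $\alpha>1/2$.
\end{remark}

The following example shows that the exponent is sharp for every $\beta$.

\begin{example}
Let $n=n_1=n_2=1$, $\cH_1\equiv-1$, $f=y$, $\phi_1=|x|^{1+\beta}-y$, $\phi_2=y-1$ and $\cu=0$. Then $(L_1)$--$(L_3)$ hold and $\M=\{y=|x|^{1+\beta},\ |x|\le1\}$. Put $\alpha=1/(1+\beta)$, $\cG_1\equiv1$ and
\[
\cF_1(x,y)=1+\max\Big\{-x,\ -\big|y-|x|^{1+\beta}\big|^{\alpha}\Big\}.
\]
Then $\cF_1\in\Hol_\alpha$ and $\cF_1\ge1=\cF_1(0)$ on $\M$. At the point $te$, the second entry of the maximum equals $-t|e_1|$ if $e_2=0$, and it is asymptotic to $-|te_2|^\alpha$ otherwise. In both cases $\cF_1(te)=1-te_1$ for small $t>0$. So $\{(-1,0)\}$ is a DUSRCF, and \eqref{eq:lin} fails in its first coordinate.

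Hence, for the DUCFs chosen in the proof of Theorem \ref{thm:lin}, $\CQ_1(\Hol_\alpha)$ and $\CQ_1(\Lsc)$ fail, while $\SCQ_N(\Hol_{\alpha'})$ holds for every $\alpha'\in(\alpha,1]$.
\end{example}

Our last result covers, in particular, all polynomial constraint data.

\begin{theorem}
Let $f$, $\phi_s$ and $\cH_j$ be semialgebraic, let $D$ be a closed semialgebraic cone, and let $\Omega=\cu+D$. Then there is $\alpha_0<1$ such that $\CQ_r(\Hol_1)$ implies $\CQ_r(\Hol_\alpha)$ for every $r$ and every $\alpha\in(\alpha_0,1]$.
\end{theorem}

\begin{proof}
We use the Tarski--Seidenberg theorem, and the fact that a semialgebraic function of $t>0$ either vanishes for small $t$ or is asymptotic to a nonzero multiple of a rational power of $t$ as $t\downarrow0$ (see \cite{BCR}).

The sets $\M\cap\Omega$ and $Z:=Z_{\Hol_1}\subseteq D$ are semialgebraic, and so is $g(t,e):=\dist(\cu+te,\M\cap\Omega)/t$. For $e\in Z$, the lower limit of $g(t,e)$ as $t\downarrow0$ is zero by \eqref{eq:dist}, and hence so is the limit. The functions $g(t,\cdot)$ are $1$-Lipschitz, so the convergence is uniform on the compact set $Z_1:=\{e\in Z:\|e\|\le1\}$. The semialgebraic function $t\mapsto\max_{e\in Z_1}g(t,e)$ is therefore $O(t^\beta)$ for some $\beta>0$.

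For $\alpha>\alpha_0:=1/(1+\beta)$, it follows that $\gamma_\alpha=0$ on $Z_1$, and on $Z$ by positive homogeneity. Under $\CQ_r(\Hol_1)$, Proposition \ref{prop:cones} shows that every set $U(P,d,\varepsilon)$ with $d\in\Xi^\circ$ and $\varepsilon>0$ meets $Z$. It is thus $\Hol_\alpha$-accessible.
\end{proof}

\section{Conclusions}

We have characterized the constraint systems for which the KKT rule with directional convexificators is valid for problem (A). Arbitrary objectives require weak feasible directions. Lower semicontinuous and continuous objectives require self-tangent sets of directions. H\"older objectives require a matching order of contact with the feasible set. In each case the qualification is necessary as well as sufficient, for every rank and for both bounded and unbounded convexificators.

For unbounded convexificators, our conclusion is the closure form \eqref{eq:ckkt} only. The qualifications also depend on the convexificator chosen for $\Psi$. We computed one explicitly for linear lower level problems, and doing so for general nonlinear ones is a natural next step.

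\end{document}
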